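# LIMIT LAWS IN CONVEX MINIMIZATION WITHOUT A HESSIAN – M-ESTIMATES WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

Let $\hat\theta_n$ minimize a weighted average of convex functions $m(Z_j,\vartheta)$ over a closed convex subset of $\mathbb R^k$. The weights are either uniform or the empirical likelihood weights for side information $E(u(Z))=0$. Suppose that $m$ and $u$ are square-integrable, that the population minimizers form a nonempty bounded set, and that $u$ and the score have a nonsingular joint covariance. No smoothness or curvature is assumed. We give a necessary and sufficient condition for the estimation error to converge in distribution under a scalar norming, and we find all possible limits. They are the images of a normal law under gradients of nonnegative homogeneous convex functions. In particular, the classical Hessian condition is necessary for a nonsingular normal limit at rate $\sqrt n$. For Lipschitz criteria and bounded $u$, a nonlinear Bahadur representation holds with Kiefer's relative error $n^{-1/4}$. Finally, for unconstrained Lipschitz problems with a unique minimizer, the population gradient at $\hat\theta_n$ is asymptotically normal and efficient if this gradient has modulus of continuity $\log^{-\kappa}(1/\delta)$ with $\kappa>1$. This fails for $\kappa=1$.

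*AMS 2000 subject classifications:* Primary 62F12; secondary 62E20, 62G20.

*Keywords and phrases:* Bahadur–Kiefer representation, convex conjugate, domain of attraction, empirical likelihood, quantile regression, side information.

**1. Introduction.** Haberman [8], Niemiro [15] and Hjort and Pollard [9] proved that an M-estimate with a convex criterion is asymptotically normal when the population criterion has a positive definite Hessian at its minimizer. Tan and Peng [23] carried this theorem over to criteria weighted by Owen's [16] empirical likelihood (EL), following work of Qin and Lawless [17] and Zhang [26]. They showed that side information reduces the limiting covariance. Their results, including the efficiency comparison, are expressed through the Hessian.

For sample quantiles much more is known. Smirnov [22] found all limit laws and their domains of attraction. Bahadur [2] and Kiefer [10] showed that, for a smooth positive density, the linear approximation has relative error of order $n^{-1/4}$. These results rely on the ordering of the line. In this article we obtain their counterparts for convex criteria in any fixed dimension, with or without side information.

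We begin with the estimator. Let $Z_1,\dots,Z_n$ be i.i.d. with law $Q$, and write $Qf=\int f\,dQ$. Let $m(z,\vartheta)$ be real-valued, measurable in $z$ and convex in $\vartheta\in\mathbb R^k$. Let $\Theta\subset\mathbb R^k$ be closed and convex. Side information has the following form.

(K) The function $u$ takes values in $\mathbb R^d$, $Qu=0$, and $W_u=Quu^\top$ is finite and positive definite.

The EL-weights are the positive numbers
$$\pi_{nj}=\frac1n\,\frac1{1+\zeta_n^\top u(Z_j)},\qquad\text{where }\zeta_n\text{ solves }\sum_{j=1}^n\pi_{nj}u(Z_j)=0 .$$
Put $\mathbb P_nf=\sum_j\pi_{nj}f(Z_j)$, and let $\hat\theta_n$ be any minimizer of $\mathbb M_n(\vartheta)=\mathbb P_nm(\cdot,\vartheta)$ over $\Theta$. We allow $d=0$. Then $\mathbb P_n$ is the empirical measure $P_n$ and $\hat\theta_n$ is the ordinary M-estimate.

We compare $\hat\theta_n$ with the minimizer of the population criterion plus a random linear term. This comparison comes from stochastic programming, where Shapiro [20] and King and Rockafellar [11] use it under smoothness and second-order conditions. Koltchinskii [13] studies such tilted minimizers as multivariate quantiles. Sufficient conditions for non-normal limits were given by Geyer [7] and Knight [12]. Brunel [4] recently treated convex criteria under convex constraints.

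Here the comparison is proved without smoothness or growth conditions, and this is what makes a converse possible. The limiting map from the score to the estimate is the gradient of a convex function. By the theorem of Brenier [3] and McCann [14], it can therefore be recovered from the limit law.

A scalar norming sees only the slowest directions of the estimate. To see all directions, as in the mixed-rate problems of Radchenko [18], we also study the population gradient at $\hat\theta_n$. Tian and Royset [24] showed that subdifferentials of random convex functions need not obey a uniform law of large numbers. Areces, Duchi and Sommers [1] showed that this failure can occur at an empirical minimizer. We determine the logarithmic order of continuity at which the central limit theorem for the gradient breaks down.

Section 2 states the results and applies them to quantiles and quantile regression. Section 3 gives two examples, and Section 4 contains the proofs. We do not treat infinite variances or singular score covariances. Nor do we treat the Cox partial likelihood of [23], which is not an average of functions of single observations.

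**2. The main results.** We impose two conditions besides (K).

(M1) $m(\cdot,\vartheta)\in L_2(Q)$ for every $\vartheta$, and the minimizers of $Qm(\cdot,\vartheta)$ over $\Theta$ form a nonempty bounded set.

Fix one minimizer $\theta$, and call $t$ *feasible* if $\theta+t\in\Theta$. Let $M(t)=Q\{m(\cdot,\theta+t)-m(\cdot,\theta)\}$ for feasible $t$, and $M(t)=\infty$ otherwise. Its convex conjugate is
$$M^*(v)=\sup_t\{v^\top t-M(t)\}.$$
Both functions are nonnegative and vanish at zero.

Every subgradient of a finite convex expectation is the expectation of a measurable selection of subgradients [21, Theorem 7.47]. By optimality of $\theta$, we can thus fix a measurable $g(z)\in\partial m(z,\theta)$ such that
$$(Qg)^\top t\ge0\quad\text{for all feasible }t. \tag{2.1}$$
Define the score $D=g-Qg$, and put $K=QDD^\top$ and $C_D=QDu^\top$.

(M2) The matrix $\Sigma=K-C_DW_u^{-1}C_D^\top$ is positive definite.

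Conditions (K), (M1) and (M2) are assumed throughout. Let $G\sim\mathscr N(0,\Sigma)$, and let $\tau_n$ be any minimizer of
$$t\mapsto M(t)+(\mathbb P_nD)^\top t .$$
If $M(t)=\frac12t^\top Ht$, then $\tau_n$ is the familiar linear term $-H^{-1}\mathbb P_nD$.

THEOREM 2.1. *With probability tending to one, $\hat\theta_n$ and $\tau_n$ exist. For positive numbers $c_n$, put*
$$\psi_n(h)=\frac{\sqrt n}{c_n}M^*\Big(\frac h{\sqrt n}\Big),\qquad h\in\mathbb R^k .$$
*Then $\hat\theta_n-\theta=O_p(c_n)$ if and only if $\limsup_n\psi_n(h)<\infty$ for every $h$. In that case*
$$\hat\theta_n=\theta+\tau_n+o_p(c_n). \tag{2.2}$$

The next theorem describes the limit laws and their domains of attraction.

THEOREM 2.2. (a) *The sequence $(\hat\theta_n-\theta)/c_n$ converges in distribution if and only if $\psi_n$ converges pointwise to a finite function $\psi$. The limit is then $\nabla\psi(G)$.*

(b) *If this limit is not identically zero, then $\psi$ is nonnegative, convex and positively homogeneous of some degree $q\ge1$. Moreover, $c_n$ is regularly varying with index $-(q-1)/2$, and*
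$$\frac{\sqrt n}{c_n}M(\hat\theta_n-\theta)\implies(q-1)\psi(G). \tag{2.3}$$

(c) *Every finite nonnegative convex function that is positively homogeneous of a degree $q\ge1$ occurs as $\psi$.*

The criterion in (a) does not involve $u$. Hence the EL-weighted and ordinary estimates converge under the same normings and with the same $\psi$. For the ordinary estimate, $G$ is replaced by $G+G'$, with an independent $G'\sim\mathscr N(0,K-\Sigma)$. Jensen's inequality gives $E\psi(G)\le E\psi(G+G')$. Thus side information never increases the mean of the limiting excess risk (2.3). Example 3.1 shows that it can harm individual coordinates.

COROLLARY 2.1. *The sequence $\sqrt n(\hat\theta_n-\theta)$ has a nonsingular normal limit if and only if*
$$M(t)=\tfrac12t^\top Ht+o(\|t\|^2),\qquad t\to0, \tag{2.4}$$
*for a positive definite $H$. The limit is then $\mathscr N(0,H^{-1}\Sigma H^{-1})$.*

Sufficiency is the theorem of [9] and [23]. The corollary shows that, under our standing conditions, their Hessian hypothesis cannot be weakened.

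To quantify the remainder in (2.2) we use a Lipschitz condition.

(L) On each bounded set, $m(z,\cdot)$ is Lipschitz with a constant that does not depend on $z$.

THEOREM 2.3. *Suppose (L) holds and $u$ is bounded. If $\hat\theta_n-\theta=O_p(c_n)$, then*
$$\hat\theta_n=\theta+\tau_n+O_p(c_nn^{-1/4}).$$

The order is attained by the median of a uniform sample [10]. So no kink, flat region or constraint can make the relative remainder of larger order than it is for the median.

We turn to efficiency. Suppose $\Theta=\mathbb R^k$, $\theta$ is the unique minimizer, and $M$ is differentiable near zero with
$$\|\nabla M(t)-\nabla M(t')\|\le C\log^{-\kappa}(1/\|t-t'\|) \tag{2.5}$$
for all distinct $t,t'$ near zero. Every Hölder continuous gradient satisfies this for all $\kappa$.

For bounded $s$ with $Qs=0$ and $Q(su)=0$, the laws $dQ_{n,s}=(1+s/\sqrt n)\,dQ$ satisfy the side information. Call a consistent estimator $T_n$ *gradient-regular* with limit $\mathscr L$ if, under every such sequence,
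$$\sqrt n\,\nabla_\vartheta Q_{n,s}m(\cdot,\vartheta)\big|_{\vartheta=T_n}\implies\mathscr L .$$

THEOREM 2.4. *In this setting, suppose (L) holds and $\kappa>1$. Then*
$$\nabla M(\hat\theta_n-\theta)=-\frac1n\sum_{j=1}^n\big(D(Z_j)-C_DW_u^{-1}u(Z_j)\big)+o_p(n^{-1/2}), \tag{2.6}$$
*and $\hat\theta_n$ is gradient-regular with limit $\mathscr N(0,\Sigma)$. The limit of every gradient-regular estimator is the convolution of $\mathscr N(0,\Sigma)$ with some probability measure.*

For instance, let $M(t)=\sum_i|t_i|^{\alpha_i}/\alpha_i$ near zero, with all $\alpha_i>1$. Then (2.6) shows that the variables $n^{1/(2\alpha_i-2)}(\hat\theta_n-\theta)_i$ converge jointly to $\operatorname{sign}(G_i)|G_i|^{1/(\alpha_i-1)}$.

THEOREM 2.5. *There is an example with $k=2$ and $d=0$ that meets all assumptions of Theorem 2.4, except that $\kappa=1$, and in which $\sqrt n\,\nabla M(\hat\theta_n-\theta)$ does not converge to $\mathscr N(0,\Sigma)$.*

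QUANTILES. Let $m$ be the check function of level $p\in(0,1)$, centered so that $m(z,0)=0$. Suppose the distribution function satisfies $F(\theta)=p$. We may take $D(z)=\mathbf 1[z\le\theta]-p$. With $\mathbb F_n$ the EL-weighted distribution function, (2.2) reads
$$\hat\theta_n=F^{-1}\big(2p-\mathbb F_n(\theta)\big)+o_p(c_n).$$
The possible functions $\psi$ are $a_+h_+^q+a_-(-h)_+^q$ with $a_\pm\ge0$. These give Smirnov's four types.

QUANTILE REGRESSION. Suppose $P(Y\le\beta^\top X\mid X)=p$ and $E\|X\|^2<\infty$. Let $F_X$ be the conditional distribution function of $Y$. Then $D=X(\mathbf 1[Y\le\beta^\top X]-p)$ and
$$M(t)=E\int_0^{t^\top X}\big(F_X(\beta^\top X+y)-p\big)\,dy .$$
Under (K) and (M2), Theorem 2.2 applies without any conditional density. If $X$ and $u$ are bounded, so does Theorem 2.3.

**3. Two small examples.**

EXAMPLE 3.1. Let $\Theta=\{0\le\vartheta_2\le\vartheta_1\}$ and $m(z,\vartheta)=\frac12\|\vartheta-x\|^2$. We observe $Z=(X,U)$ with $X=\xi+aU(2,-1)^\top$, where $\xi_1,\xi_2,U$ are independent standard normal variables. The side information is $EU=0$.

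Here $\theta=0$, $c_n=n^{-1/2}$, and $\nabla\psi$ is the projection onto $\Theta$. Its second coordinate is $\min\{h_2,(h_1+h_2)/2\}_+$. The EL-weighted estimate has the limit $\nabla\psi(\xi)$, which is free of $a$. The second coordinate of the ordinary estimate has the limit
$$\min\{\xi_2-aU,\ (\xi_1+\xi_2+aU)/2\}_+ .$$
This is at most $|\xi_1|+|\xi_2|$ and tends to zero almost surely as $a\to\infty$. Hence correct side information can multiply the asymptotic mean squared error of a coordinate by an arbitrarily large factor.

EXAMPLE 3.2. This is the construction for Theorem 2.5. As in [24], information is stored in the digits of a real number. Here one coordinate of the estimate records which rare values were observed, and the other coordinate overfits them.

Let $Z=(I,\varepsilon,Y)$ have independent components, where $\varepsilon$ and $Y$ are symmetric signs. For $l\ge0$ and $i\in A_l=\{2^l,\dots,2^{l+1}-1\}$, put
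$$P(I=i)=p_i=\tfrac12\,4^{-l},\qquad\omega_i=\tfrac\pi2\,4^{i+l},\qquad\eta_i=(2\omega_i)^{-2}.$$
Let $\mathscr I$ be the union of the $A_l$ over an infinite, sufficiently sparse set of levels $l$. With $X=\varepsilon4^{-I}$, $\chi(y)=\sqrt{1+y^2}$ and $\vartheta=(x,y)$, define
$$m(Z,\vartheta)=\tfrac12(x-X)^2-Yy+\mathbf 1[I\in\mathscr I]\,\eta_I\big\{3\chi(y/\eta_I)+\varepsilon\sin(\omega_Ix)\,\chi'(y/\eta_I)\big\}. \tag{3.1}$$

**4. Details of the proofs.** The letter $C$ denotes constants free of $n$. We use the following standard facts [16, Chapter 11]. Under (K), the weights exist and sum to one with probability tending to one. Moreover, $\zeta_n=W_u^{-1}P_nu+o_p(n^{-1/2})$ and $\max_j|\zeta_n^\top u(Z_j)|=o_p(1)$. It follows that, simultaneously for all $f$,
$$\sqrt n\,|(\mathbb P_n-P_n)f|\le O_p(1)\,P_n(\|u\||f|), \tag{4.1}$$
and that
$$G_n:=-\sqrt n\,\mathbb P_nD=S_n+o_p(1),\qquad S_n:=-\sqrt n\,P_n(D-C_DW_u^{-1}u)\implies G .$$
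If $u$ and $D$ are bounded, then $n\pi_{nj}=1-\zeta_n^\top u(Z_j)+O_p(n^{-1})$ uniformly in $j$. Substituting this in $\mathbb P_nu=0$ and in $\mathbb P_nD$ gives $G_n-S_n=O_p(n^{-1/2})$.

Let $r_n$ be a bounded positive sequence and let $b>5$. Suppressing $n$, define
$$f_s(z)=\frac{m(z,\theta+r_ns)-m(z,\theta)}{r_n}-g(z)^\top s,\qquad N(s)=\frac{\sqrt n}{r_n}M(r_ns),$$
$$B=\{s:\|s\|\le1,\ N(s)\le b\},\qquad\Xi(s)=\sqrt n(\mathbb P_n-Q)f_s .$$
The set $B$ is compact and convex and contains zero. Whenever $N(s)<\infty$,
$$\mathbb N(s):=\frac{\sqrt n}{r_n}\{\mathbb M_n(\theta+r_ns)-\mathbb M_n(\theta)\}=N(s)-G_n^\top s+\Xi(s).$$
For such $s$, convexity and (2.1) give
$$f_s\ge0,\qquad\sqrt n\,Qf_s\le N(s),\qquad\mathbb N(s)\ge-G_n^\top s. \tag{4.2}$$
The first two inequalities take the place of differentiability.

LEMMA 4.1. $\sup_{s\in B}|\Xi(s)|=o_p(1)$.

PROOF. The Lipschitz constant of a convex function on a ball is bounded by a multiple of its largest absolute value at finitely many fixed points. By (M1), $s\mapsto f_s(z)$ is therefore Lipschitz on $\|s\|\le2$ with a constant $L(z)$, where $L\in L_2(Q)$ is free of $n$. So $\{f_s:s\in B\}$ has envelope $L$ and $L_2$-bracketing numbers at most $C\epsilon^{-k}$ for $\epsilon\le1$ [25, Example 19.7].

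By (4.2), for every $A>0$,
$$\sup_BQf_s^2\le Ab/\sqrt n+Q(L^2\mathbf 1[L>A]).$$
Thus $\sup_BQf_s^2\to0$. The bracketing maximal inequality [25, Lemma 19.34] now yields $\sup_B\sqrt n|(P_n-Q)f_s|=o_p(1)$. Finally,
$$P_n(\|u\|f_s)\le AP_nf_s+P_n(\|u\|L\mathbf 1[\|u\|>A])$$
for every $A$, so the left side is $o_p(1)$ uniformly on $B$. Apply (4.1). □

Put
$$a_n(b)=\sup_t\{b\|t\|-\sqrt nM(t)\}=\sqrt n\sup_{\|h\|\le b}M^*(h/\sqrt n).$$
If all zeros of $M$ have norm less than $r$, convexity gives $M(t)\ge c\|t\|$ for $\|t\|\ge r$, with $c>0$. Hence $a_n(b)\le br$ for large $n$. In particular, $a_n(b)\to0$ if $\theta$ is the unique minimizer.

Let $\Psi=N^*$. For a unit vector $e$ and $0<\delta\le1$, define
$$\mathcal E_h(s)=N(s)-h^\top s+\Psi(h),\qquad\Delta_{e,\delta}(h)=\Psi(h+\delta e)+\Psi(h-\delta e)-2\Psi(h).$$
Both are nonnegative. Also, $\mathcal E_h(s)=0$ exactly when $s\in\partial\Psi(h)$, that is, when $s$ minimizes $N(s)-h^\top s$. Let $w(e)$ be the width of $B$ in the direction $e$.

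LEMMA 4.2. *Suppose $r_n\ge a_n(b)$.*

(a) *If $\|h\|\le b-2$, then $\emptyset\ne\partial\Psi(h)\subset B$. If $\|G_n\|\le b-2$ and $\sup_B|\Xi|<1$, then $\mathbb N$ attains its minimum on $\{N<\infty\}$, and only at points of $B$.*

(b) *For $\|h\|\le b-3$ and $s,s'\in B$,*
$$\delta\,|e^\top(s-s')|\le\Delta_{e,\delta}(h)+\mathcal E_h(s)+\mathcal E_h(s'). \tag{4.3}$$
*On this ball $\Delta_{e,\delta}$ is $4$-Lipschitz and at most $2$, and*
$$\int_{\|h\|\le b-3}\Delta_{e,\delta}(h)\,dh\le C\delta^2w(e). \tag{4.4}$$

PROOF. The assumption says that $N(s)\ge b\|s\|-1$ for all $s$. Let $s\notin B$ with $N(s)<\infty$. The segment from $0$ to $s$ leaves $B$ at a point $s'$ with $\|s'\|=1$ or $N(s')=b$. In both cases $N(s')\ge b-1$, so $\mathbb N(s')>0=\mathbb N(0)$. By convexity, $\mathbb N(s)>0$. The same argument applies to $N(s)-h^\top s$. Compactness of $B$ gives (a).

For (4.3), add the inequalities
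$$\Psi(h+\delta e)\ge\Psi(h)-\mathcal E_h(s)+\delta e^\top s,\qquad\Psi(h-\delta e)\ge\Psi(h)-\mathcal E_h(s')-\delta e^\top s',$$
and then exchange $s$ and $s'$.

By (a), $\Psi$ is $1$-Lipschitz on the ball of radius $b-2$, which gives the two bounds on $\Delta_{e,\delta}$. On any open chord of that ball parallel to $e$, the slopes of $\Psi$ lie in $e^\top B$. Its second derivative along the chord is thus a measure $\mu$ of mass at most $w(e)$. The second difference at $y$ equals $\int(\delta-|y-y'|)_+\,d\mu(y')$, and its integral in $y$ is at most $\delta^2w(e)$. Fubini's theorem gives (4.4). □

PROOF OF THEOREM 2.1. Existence follows from the two lemmas, since $G_n$ is tight and $b$ is arbitrary. By convexity, the condition on $\psi_n$ is equivalent to $a_n(b)=O(c_n)$ for every $b$.

Assume this condition, fix $b$, and take
$$r_n=\max\{a_n(b),\min(c_n,1)\}=O(c_n),\qquad\hat s=(\hat\theta_n-\theta)/r_n,\qquad\tilde s=\tau_n/r_n. \tag{4.5}$$
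On $\{\|G_n\|\le b-4\}$, apart from an event of vanishing probability, $\hat s$ and $\tilde s$ lie in $B$. There $\mathcal E_{G_n}(\tilde s)=0$, and $\mathbb N(\hat s)\le\mathbb N(\tilde s)$ gives
$$\mathcal E_{G_n}(\hat s)\le\Xi(\tilde s)-\Xi(\hat s)=o_p(1). \tag{4.6}$$

Multiply $\Delta_{e,\delta}$ by a Lipschitz cutoff that is one for $\|h\|\le b-4$ and zero for $\|h\|\ge b-3$. Weak convergence is uniform over functions with a common bound and Lipschitz constant, and $G$ has a bounded density. So (4.4) gives
$$\limsup_nE\big(\Delta_{e,\delta}(G_n)\mathbf 1[\|G_n\|\le b-4]\big)\le C\delta^2 .$$
By (4.3), (4.6) and Markov's inequality,
$$\limsup_nP\big(|e^\top(\hat s-\tilde s)|>\sqrt\delta,\ \|G_n\|\le b-4\big)\le C\sqrt\delta .$$
Since $e$, $\delta$ and $b$ are arbitrary, we obtain $\hat\theta_n-\theta=O_p(c_n)$ and (2.2).

Conversely, suppose $a_n(b)/c_n\to\infty$ along a subsequence, for some $b>5$. Along it there are $t_n$ with $\|t_n\|/c_n\to\infty$ and $\sqrt nM(t_n)\le b\|t_n\|$. They are bounded, because $M(t)\ge c\|t\|$ outside a ball. Apply Lemma 4.1 with $r_n=\|t_n\|$. The unit vector $s_n=t_n/r_n$ lies in $B$, so
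$$\mathbb N(s_n)\le b-G_n^\top s_n+o_p(1).$$
By (M2), this is at most $-1$ with probability bounded away from zero. The last inequality of (4.2) then forces $\|G_n\|\|\hat\theta_n-\theta\|\ge\|t_n\|$. Hence $\hat\theta_n-\theta$ is not $O_p(c_n)$. □

PROOF OF THEOREM 2.2. (a) Suppose $\psi_n\to\psi$ pointwise. The convergence is then locally uniform. Moreover, $\partial\psi_n(h_n)\to\{\nabla\psi(h)\}$ whenever $h_n\to h$ and $\psi$ is differentiable at $h$, which holds for almost every $h$ [19, Theorems 10.8, 24.5, 25.5]. Since $\tau_n/c_n\in\partial\psi_n(G_n)$, the extended continuous mapping theorem and (2.2) give
$$\big(G_n,(\hat\theta_n-\theta)/c_n\big)\implies(G,\nabla\psi(G)). \tag{4.7}$$

Conversely, suppose $(\hat\theta_n-\theta)/c_n\implies\mathscr L$. By Theorem 2.1, the $\psi_n$ are eventually bounded on each ball. Every subsequence thus has a further subsequence converging to a finite convex $\psi$ with $\psi(0)=0$ [19, Theorem 10.9]. By the argument just given, $\nabla\psi(G)$ has law $\mathscr L$.

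McCann's theorem [14] states that two gradients of convex functions which push an absolutely continuous probability measure forward to the same law agree almost everywhere for that measure. As $G$ has a positive density, all subsequential limits $\psi$ coincide. This proves (a).

(b) Choose $h_0$ with $\psi(h_0)>0$. For $y>0$, put $n'=\lfloor n/y^2\rfloor$ and $y_n=\sqrt{n/n'}$. Then $y_n\to y$ and
$$\psi_n(y_nh)=y_n\frac{c_{n'}}{c_n}\psi_{n'}(h).$$
Taking $h=h_0$ shows that $y_nc_{n'}/c_n\to\phi(y):=\psi(yh_0)/\psi(h_0)$. Therefore $\psi(yh)=\phi(y)\psi(h)$ for all $h$. The function $\phi$ is continuous and multiplicative with $\phi(1)=1$, so $\phi(y)=y^q$. Convexity and $\psi(0)=0$ force $q\ge1$. It follows that $c_{\lfloor xn\rfloor}/c_n\to x^{-(q-1)/2}$ for every $x>0$.

By (4.6),
$$\frac{\sqrt n}{c_n}M(\hat\theta_n-\theta)=G_n^\top\frac{\hat\theta_n-\theta}{c_n}-\psi_n(G_n)+o_p(1).$$
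Now (4.7) and Euler's identity $h^\top\nabla\psi(h)=q\psi(h)$ give (2.3).

(c) Take $\Theta=\mathbb R^k$, any centered square-integrable $D$ satisfying (M2), and
$$m(z,\vartheta)=D(z)^\top\vartheta+\max_{\|v\|\le1}\{v^\top\vartheta-\psi(v)\}.$$
The population minimizers form the bounded set $\partial\psi(0)$, which contains $\theta=0$. Also $M^*=\psi$ on the unit ball. Hence $\psi_n\to\psi$ for $c_n=n^{-(q-1)/2}$. □

PROOF OF COROLLARY 2.1. For $c_n=n^{-1/2}$, the functions $\psi_n$ and $nM(\cdot/\sqrt n)$ are conjugate to each other. Suppose one of these sequences converges to a positive definite quadratic form. The suprema defining its conjugates at a given point are then eventually attained in a fixed ball. So the other sequence converges to the conjugate form, pointwise and hence locally uniformly. Thus (2.4) is equivalent to $\psi_n(h)\to\frac12h^\top H^{-1}h$ for all $h$. This gives sufficiency.

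Suppose the limit is $\mathscr N(\nu,V)$ with $V$ nonsingular. Let $A$ be the positive definite solution of $A\Sigma A=V$. By Theorem 2.2 and McCann's theorem, $\psi(h)=\nu^\top h+\frac12h^\top Ah$. As $\psi\ge0$, we have $\nu=0$. Hence (2.4) holds with $H=A^{-1}$. □

PROOF OF THEOREM 2.3. We keep (4.5) and work on $\{\|G_n\|\le b-5\}$, discarding events of vanishing probability. The envelope $L$ is now a constant. Put $\epsilon=An^{-1/4}$, where $A\ge1$ is fixed.

*Step 1: the shape of $B$.* Apply John's ellipsoid theorem to $B-B$ in its linear span. It gives an orthonormal basis $e_1,\dots,e_k$ and numbers $\lambda_i\in[0,2]$ with
$$\lambda_ie_i\in B-B,\qquad w(e_i)\le\sqrt k\,\lambda_i .$$
Let $\Delta$ be the sum of the functions $\Delta_{e_i,\epsilon/\sqrt{\lambda_i}}$ over those $i$ with $\lambda_i\ge\epsilon^2$. By (4.4), its integral over $\|h\|\le b-3$ is at most $C\epsilon^2$. For such $h$, all $s,s'\in B$ and all $i$,
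$$|e_i^\top(s-s')|\le\frac{\sqrt{\lambda_i}}\epsilon\big\{\Delta(h)+\sqrt k\,\epsilon^2+\mathcal E_h(s)+\mathcal E_h(s')\big\}. \tag{4.8}$$
This follows from (4.3) if $\lambda_i\ge\epsilon^2$, and from the bound on $w(e_i)$ otherwise.

*Step 2: linearization at tilted minimizers.* Let $\Gamma$ consist of the points of $n^{-1/2}\mathbb Z^k$ with norm at most $b-4$. For $x\in\Gamma$, choose $\sigma_x\in\partial\Psi(x)\subset B$. As in (2.1), there is a measurable subgradient $\gamma_x(z)$ of $s\mapsto f_s(z)$ at $\sigma_x$ such that
$$\{\sqrt n\,Q(g+\gamma_x)-x\}^\top(s-\sigma_x)\ge0,\qquad s\in B .$$
Put $\rho_{x,s}=f_s-f_{\sigma_x}-\gamma_x^\top(s-\sigma_x)$. The left side of the last display equals $\mathcal E_x(s)-\sqrt n\,Q\rho_{x,s}$. Hence
$$0\le\rho_{x,s}\le2L\|s-\sigma_x\|,\qquad\sqrt n\,Q\rho_{x,s}\le\mathcal E_x(s)\le2b+1. \tag{4.9}$$

The functions $f_s$, $f_{\sigma_x}$ and $\rho_{x,s}$ are nonnegative with means at most $C/\sqrt n$. Therefore $Q|\gamma_x^\top(s-\sigma_x)|\le C/\sqrt n$ on $B$, and so $\lambda_iQ|e_i^\top\gamma_x|\le C/\sqrt n$. Since $\|\gamma_x\|\le L$, the functions
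$$\varphi_{x,i}=n^{1/4}\sqrt{\lambda_i}\,e_i^\top\gamma_x$$
satisfy $Q\varphi_{x,i}^2\le C$.

*Step 3: passing to a random grid point.* Let $\hat x$ be $S_n$ rounded down coordinatewise to $n^{-1/2}\mathbb Z^k$. Then $G_n-\hat x=O_p(n^{-1/2})$, and we may assume $\hat x\in\Gamma$.

We use Esseen's concentration inequality [5]: a sum of $n$ i.i.d. vectors with nonsingular covariance falls in any given unit cube with probability at most $Cn^{-k/2}$. Split the sample into two halves, and let $V_x\ge0$, $x\in\Gamma$, depend on one half only. Conditioning on that half gives
$$E\big(V_{\hat x}\mathbf 1[\hat x\in\Gamma]\big)\le Cn^{-k/2}\sum_{x\in\Gamma}EV_x . \tag{4.10}$$

Apply this to $n^{-1/2}|\sum_j(\varphi_{x,i}(Z_j)-Q\varphi_{x,i})|$ and to $n^{-1}\sum_j|\varphi_{x,i}(Z_j)|$, with $j$ running over either half. These variables have bounded means, and $\Gamma$ has at most $Cn^{k/2}$ points. Together with (4.1), this shows that
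$$\Upsilon:=\sum_i\sqrt n\,|(\mathbb P_n-Q)\varphi_{\hat x,i}|=O_p(1).$$
Note that $\Upsilon$ does not depend on $A$.

Next take $V_x=\Delta(x)$ in (4.10). As $\Delta$ is $4k$-Lipschitz, comparison of the sum with the integral bounds the right side by $C(\epsilon^2+n^{-1/2})$. Thus $\Delta(\hat x)=O_p(n^{-1/2})$.

*Step 4: the nonlinear part.* If $0\le\rho\le\beta$, the lower-tail Bernstein inequality gives $P_n\rho\ge\frac12Q\rho-\beta y/n$ with probability at least $1-e^{-y}$. Apply this with $y=2k\log n$ to $\rho_{x,s}$, for $x\in\Gamma$ and $s$ in a $1/n$-net of $B$. There are at most $Cn^{3k/2}$ such pairs, and $\rho_{x,s}$ is $2L$-Lipschitz in $s$. We may also assume $n\pi_{nj}\ge\frac12$ for all $j$. By (4.9), with probability tending to one,
$$\sqrt n(Q-\mathbb P_n)\rho_{x,s}\le\tfrac34\mathcal E_x(s)+C\,\frac{\|s-\sigma_x\|\log n+1}{\sqrt n},\qquad x\in\Gamma,\ s\in B. \tag{4.11}$$

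*Step 5: conclusion.* Write $x=\hat x$ and $T=\Delta(x)+\sqrt k\,\epsilon^2+\mathcal E_x(\hat s)$. By (4.8), $|e_i^\top(\hat s-\sigma_x)|\le\sqrt{\lambda_i}\,T/\epsilon$. The inequality $\mathbb N(\hat s)\le\mathbb N(\sigma_x)$ reads
$$\mathcal E_x(\hat s)\le(G_n-x)^\top(\hat s-\sigma_x)-\sqrt n(\mathbb P_n-Q)\gamma_x^\top(\hat s-\sigma_x)+\sqrt n(Q-\mathbb P_n)\rho_{x,\hat s}.$$
The middle term has absolute value at most $\Upsilon T/A$. Using (4.11), we get
$$\tfrac14\mathcal E_x(\hat s)\le O_p(n^{-1/2})+\Big(\frac\Upsilon A+Cn^{-1/4}\log n\Big)T .$$
On $\{\Upsilon\le A/16\}$, the factor of $T$ is eventually at most $1/8$. There $\mathcal E_x(\hat s)=O_p(n^{-1/2})$.

The optimality of $\tilde s$ gives $\mathcal E_x(\tilde s)\le(G_n-x)^\top(\tilde s-\sigma_x)=O_p(n^{-1/2})$. A last application of (4.8) yields $\|\hat s-\tilde s\|=O_p(n^{-1/4})$. The excluded events have arbitrarily small probability if first $b$ and then $A$ is chosen large. Since $r_n=O(c_n)$, the theorem follows. □

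PROOF OF THEOREM 2.4. Here $Qg=0$. The estimator is consistent, by Lemmas 4.1 and 4.2 with $r_n=a_n(b)+1/n\to0$.

Let $m_{i,t}^\pm(z)$ be the one-sided partial derivatives of $m(z,\cdot)$ at $\theta+t$. For $t$ near zero, both have mean $\partial_iM(t)$. Thus, for each such $t$, the gradient $\nabla m(z,\theta+t)$ exists for almost all $z$.

Fix $t_0$ near zero, let $g_0(z)=\nabla m(z,\theta+t_0)$, and put
$$R(z,t)=m(z,\theta+t)-m(z,\theta+t_0)-g_0(z)^\top(t-t_0).$$
Let $V(z)$ be the sum of $R(z,t)$ over the vertices of the cube $t_0+[-2\delta,2\delta]^k$. By convexity, $0\le R\le V$ on this cube. By (2.5), $QV\le C\delta\log^{-\kappa}(1/\delta)$. Comparing derivatives with difference quotients and using (L), we get
$$|m_{i,t}^\pm-g_{0,i}|\le\min(C,V/\delta),\qquad t\in t_0+[-\delta,\delta]^k. \tag{4.12}$$
The right side has second moment at most $C\log^{-\kappa}(1/\delta)$.

A small neighborhood of zero is covered by $C\delta^{-k}$ such cubes. So the functions $m_{i,t}^\pm$ have $L_2$-bracketing entropy at most $C\epsilon^{-2/\kappa}$. As $\kappa>1$, they form a Donsker class [25, Theorem 19.5].

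With $t_0=0$, (4.12) bounds $|m_{i,t}^\pm-D_i|$ by an envelope whose $L_2$ norm vanishes as $\delta\to0$. Asymptotic equicontinuity, (4.1) and the Cauchy–Schwarz inequality therefore give, for $\hat t=\hat\theta_n-\theta$,
$$\mathbb P_nm_{i,\hat t}^\pm=\partial_iM(\hat t)+\mathbb P_nD_i+o_p(n^{-1/2}).$$
At a minimizer, the left side is nonnegative for the sign $+$ and nonpositive for the sign $-$. This proves (2.6).

Let $T_n$ be consistent. By (4.12) and contiguity, under both $Q$ and $Q_{n,s}$,
$$\sqrt n\,\nabla_\vartheta Q_{n,s}m(\cdot,\vartheta)\big|_{\vartheta=T_n}=\sqrt n\{\nabla M(T_n-\theta)+Q_{n,s}D\}+o_p(1).$$
So $T_n$ is gradient-regular exactly when $-\nabla M(T_n-\theta)$ is a regular estimator of the linear functional $P\mapsto PD$ at $Q$. The scores $s$ form a linear space that is dense in the orthogonal complement of $1,u_1,\dots,u_d$. The efficient influence function is therefore $D-C_DW_u^{-1}u$. The remaining assertions follow from (2.6), Le Cam's third lemma and the convolution theorem [25, Theorem 25.20]. □

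PROOF OF THEOREM 2.5. We use Example 3.2. Note that $|\chi'|\le1$, $0<\chi''\le1$ and $|\chi'''|\le\frac32\chi''$. For $I\in\mathscr I$, the second derivatives of (3.1) satisfy
$$m_{xx}\ge\tfrac34,\qquad m_{yy}\ge6\omega_I^2\chi''(y/\eta_I),\qquad|m_{xy}|\le\omega_I\chi''(y/\eta_I).$$
Hence $m$ is convex. Its first derivatives are bounded on bounded sets, so (L) holds. Further, $\theta=0$ is the unique minimizer, $D=-(X,Y)^\top$ has nonsingular covariance, and
$$\nabla M(x,y)=\Big(x,\ 3\sum_{i\in\mathscr I}p_i\chi'(y/\eta_i)\Big)^\top .$$

The second coordinate has the sign of $y$. Its increment over a distance $\delta$ is at most $3\sqrt\delta+6P(\eta_I<\sqrt\delta)$. Since $\log(1/\eta_i)\le Ci$ and $P(I\ge i)\le2/i$, condition (2.5) holds with $\kappa=1$.

Write $\hat\theta_n=(\hat x,\hat y)$. It remains to show that $P(\hat y<0)$ does not tend to $\frac12$. At the point $(\bar X,0)$, the sample criterion has gradient $(0,J_n-\bar Y)$, where
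$$J_n=\frac1n\sum_{j=1}^n\mathbf 1[I_j\in\mathscr I]\,\varepsilon_j\sin(\omega_{I_j}\bar X).$$
By convexity, $J_n>\bar Y$ implies $\hat y<0$.

Let $n=4^l$, where $l$ is a selected level and $l^-<l<l^+$ are consecutive selected levels. The levels above $l$ contribute to $\sqrt nJ_n$ a term of mean absolute value at most $2^{l-l^+}$. For the levels below $l$, group the terms by the value of $I_j$ and use $|\sin(\omega_i\bar X)|\le\omega_i|\bar X|$. The Cauchy–Schwarz inequality bounds their mean absolute contribution by $2^{-l}\sum_{i<2^{l^-+1}}\omega_i$. Choose the levels so sparse that both bounds tend to zero.

Let $U_n$ be the contribution of level $l$. Then $|U_n|\le\sqrt n\,P_n\mathbf 1[I\in A_l]$, and this bound tends to $\frac12$ in $L_2$. For $i\in A_l$ we have $\omega_i\bar X=\frac\pi24^i\sum_jX_j$. The identity $\varepsilon\sin(\frac\pi2\varepsilon+v)=\cos v$ and the symmetry of $X$ give
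$$EU_n=\sqrt n\sum_{i\in A_l}p_i\big\{E\cos(\tfrac\pi24^iX)\big\}^{n-1}.$$
Values $I<i$ make the cosine equal to one. As the $p_j$ are nonincreasing,
$$1-E\cos(\tfrac\pi24^iX)\le p_i\sum_{j\ge0}\frac{\pi^2}8\,16^{-j}\le2p_i=\frac1n .$$
Hence $EU_n\ge\frac12(1-1/n)^{n-1}\ge1/(2e)$.

The standard normal distribution function satisfies $\Phi(v)\ge\frac12+(v-|v|^3/6)/\sqrt{2\pi}$. Truncating $U_n$ to $[-\frac12,\frac12]$ changes it by $o(1)$ in $L_1$. Since $\bar Y$ is independent of $J_n$, the central limit theorem [6] gives, along the subsequence,
$$P(\hat y<0)\ge E\Phi(U_n)+o(1)\ge\frac12+\frac1{\sqrt{2\pi}}\Big(\frac1{2e}-\frac1{48}\Big)+o(1).$$
The constant on the right exceeds $0.56$, which completes the proof. □
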